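# Reweighting Does Not Lower the Gaussian Threshold for Uniform Recovery of Wide Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove lower bounds for reweighted Nuclear Norm Minimization (NNM) started from the NNM solution. This family includes Iterative Concave Rank Approximation (ICRA) and the log-determinant heuristic. The question is whether reweighting helps when one operator must recover *all* matrices of rank at most $r$. Consider $m$ Gaussian measurements of $n_1\times n_2$ matrices, with $n_2/n_1\to\infty$ and $r/n_1\to\rho\in(0,1/2)$. We show that every scheme in the family has the same sharp threshold as NNM, $m/(n_1n_2)=4\rho(1-\rho)$, whatever its penalty, schedule, and number of iterations. Rank minimization already succeeds above $2\rho$. Below the threshold, there is a matrix of rank at most $r$ that is orthogonal to every iterate. For square matrices, Gaussian operators with sampling ratio close enough to one, and convex weight functions, we show that reweighting raises the uniformly recoverable rank by at most one, with high probability. The same bound holds for ICRA with positive stopping tolerances and any operator for which NNM recovers all rank-one matrices.

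**Index Terms**—Affine rank minimization, reweighted nuclear norm, graduated nonconvexity, strong threshold, lower bounds.

## I. Introduction

Matrices of low rank can be reconstructed from far fewer linear measurements than they have entries. This is used in dynamic imaging and array processing, where one dimension of the matrix is often much larger than the other. The measurement operator is usually fixed in advance, so it is natural to ask that it work for every matrix of a given rank. This is called uniform recovery.

Formally, let $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ be linear, with $m<n_1n_2$. One seeks a solution of $\mathcal A(X)=b$ of least rank. The standard convex substitute [2] is NNM,
$$\min_X\|X\|_*\quad\text{subject to}\quad\mathcal A(X)=b.\tag{1}$$
Let $r^*_{\rm arm}$ and $r^*_{\rm nnm}$ be the largest ranks recovered uniformly by rank minimization and by (1). For Gaussian operators, they are studied in [3] and in [4]–[6], respectively.

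Malek-Mohammadi, Babaie-Zadeh, and Skoglund [1] replace the nuclear norm by $\sum_if(\sigma_i(X)/\delta)$, where $f$ is smooth, increasing, strictly concave, and bounded, and $f(0)=0$. They prove that the rank $r^*_{f_\delta}$ recovered uniformly by global minimization of this cost satisfies
$$r^*_{\rm nnm}\le r^*_{f_\delta}\le r^*_{\rm arm}.\tag{2}$$
Their algorithm, ICRA, starts from (1) and solves reweighted versions of it, as in [7], [8], while decreasing $\delta$. On random test matrices it needs far fewer measurements than NNM. We ask how far toward the right end of (2) a uniform guarantee can be moved.

For a fixed $\delta$ the answer is simple. Scaling a null-space element to zero in [1, Lem. 3] gives $r^*_{f_\delta}\le r^*_{\rm nnm}+1$, as is known for vectors [9]. This says nothing about the algorithm, however. It uses matrices much smaller than $\delta$, whereas ICRA scales $\delta$ to the data and can then send it to zero.

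Earlier results on the algorithms point in both directions. Reweighted $\ell_1$ minimization improves the Gaussian threshold for suitable random vectors [10]. Davies and Gribonval [11], in the work closest to ours, construct operators with a one-dimensional null space on which it fails together with $\ell_1$ minimization. For matrices, other counterexamples to nonconvex methods appear in [12]–[14]. These use special operators and do not determine a Gaussian threshold for reweighting.

In this paper, we determine that threshold for wide matrices and show that it equals the threshold of NNM. The proof constructs a low-rank matrix whose NNM solution is wrong and has exactly equal nonzero singular values. No reweighting can leave such a point. We also bound the gain from reweighting for densely sampled square matrices, and for general operators when ICRA is stopped by its tolerances.

Section II describes the algorithms and the main idea. Section III states the results, Section IV proves them, and Section V concludes.

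*Notations:* Throughout, $n_1\le n_2$, $N=n_1n_2$, and $\mathcal N$ is the null space of $\mathcal A$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Singular values are in descending order, $|X|=(X^\top X)^{1/2}$, and $P_U$ is the orthogonal projector onto $U$. An operator is Gaussian if its coefficients are independent $N(0,1)$ variables, in which case $\mathcal N$ is a uniformly random subspace. "W.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of the dimensions.

## II. Reweighted Schemes

### A. The class of algorithms

A *weight function* is a map $w:[0,\infty)\to(0,1]$ with $w(0)=1$. It acts on positive semidefinite matrices through their eigenvalues. A *reweighted scheme* computes $(X_j,Y_j,Z_j)$, $j=0,1,\dots$, by solving
$$\min_{X,Y,Z}\ \langle L_j,Y\rangle+\langle R_j,Z\rangle\quad\text{s.t.}\quad\mathcal A(X)=b,\quad\begin{bmatrix}Y&X\\X^\top&Z\end{bmatrix}\succeq0.\tag{3}$$
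Here $L_0$ and $R_0$ are identity matrices. For $j\ge1$, $L_j=w_j(Y_{j-1})$ and $R_j=w_j(Z_{j-1})$. The weight function $w_j$ may depend in any way on $\mathcal A$, $b$, and the earlier iterates.

ICRA uses $w_j(x)=f'(x/\delta)/f'(0)$. It starts at $\delta=8\sigma_1(X_0)$ and multiplies $\delta$ by a fixed factor after each inner loop. Its inner and outer loops end when the relative change of the iterate falls below a tolerance. The log-determinant heuristic [7] uses $w_j(x)=\alpha/(x+\alpha)$.

A scheme *recovers* $X$ if, for $b=\mathcal A(X)$, it terminates at $X$ or converges to $X$. Let $r^*_{\rm alg}$ be the largest $r$ such that it recovers all matrices of rank at most $r$.

For fixed $X$, the minimum in (3) over $Y,Z$ is $2\|M\|_*$, where $M=L_j^{1/2}XR_j^{1/2}$ [8]. By complementary slackness, it is attained only at
$$Y=L_j^{-1/2}|M^\top|L_j^{-1/2},\qquad Z=R_j^{-1/2}|M|R_j^{-1/2}.\tag{4}$$

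### B. The main idea

Given a matrix $T$ and a weight function $w$, put
$$\Psi_w(X)=\big\|w(|T^\top|)^{1/2}\,X\,w(|T|)^{1/2}\big\|_*.$$

**Definition 1.** $T$ is a *trap* for a class of weight functions if it is the unique minimizer over $T+\mathcal N$ of the nuclear norm and of $\Psi_w$ for every $w$ in the class.

By (4) and induction, a scheme using that class with $b=\mathcal A(T)$ produces $(T,|T^\top|,|T|)$ at every step.

**Proposition 1.** Suppose that $T$ is the unique minimizer of the nuclear norm over $T+\mathcal N$ and that its nonzero singular values all equal $\sigma$. Then $T$ is a trap for all weight functions.

*Proof:* Both weight matrices are $\succeq w(\sigma)I$. Hence $\Psi_w(X)\ge w(\sigma)\|X\|_*$ for every $X$, with equality at $T$. ∎

Constant-modulus signals are known to be unfavorable for reweighted $\ell_1$ minimization [10]. Here we need the *wrong answer* to have equal singular values. Arranging this exactly, with a low-rank matrix in $T+\mathcal N$ and at every sampling ratio below the NNM threshold, is the main task.

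### C. Properties of traps

Let $T=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition with all $\sigma_i>0$. Let $H_\perp$ denote $H$ with the column and row spaces of $T$ projected out. Since $w(0)=1$, the subgradient inequality for the nuclear norm gives
$$\Psi_w(T+H)-\Psi_w(T)\ge\sum_iw(\sigma_i)\,u_i^\top Hv_i+\|H_\perp\|_*.\tag{5}$$
We also recall from [5] that $r\le r^*_{\rm nnm}$ if and only if
$$g_r(H):=\sum_{i>r}\sigma_i(H)-\sum_{i\le r}\sigma_i(H)>0\quad\text{for all }H\in\mathcal N\setminus\{0\}.\tag{6}$$

**Proposition 2.** Every matrix of rank at most $r^*_{\rm nnm}$ is a trap for all weight functions. Thus $r^*_{\rm alg}\ge r^*_{\rm nnm}$ for every scheme.

*Proof:* Let $T$ have rank $r\le r^*_{\rm nnm}$ and let $H\in\mathcal N\setminus\{0\}$. Mirsky's inequality gives $\|X+H\|_*-\|X\|_*\ge g_r(H)$ whenever $\operatorname{rank}X\le r$. Take $X=t\sum_i\epsilon_iu_iv_i^\top$ with signs $\epsilon_i$, and let $t\to\infty$. This yields
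$$\sum_i\epsilon_iu_i^\top Hv_i+\|H_\perp\|_*\ge g_r(H)>0.$$
Hence $\|H_\perp\|_*>\sum_i|u_i^\top Hv_i|$, and the right side of (5) is positive. ∎

**Proposition 3.** Let $T\ne0$ be a trap for the weight functions of ICRA. As $b\to\mathcal A(T)$, the $j$th triple of ICRA tends to $(T,|T^\top|,|T|)$ for each fixed $j$. In particular, with positive tolerances, ICRA stops after one reweighting when $b$ is close enough to $\mathcal A(T)$.

*Proof:* We use induction on $j$. At step $j$, the ratio $\delta/\sigma_1(X_0)$ takes finitely many values. Along subsequences, the weight matrices therefore converge to positive definite weight matrices built from $T$. There are feasible matrices $T+o(1)$. Hence the minimizers of (3) are bounded, and their limit points solve the limiting program. That program has the stated triple as its only solution. ∎

## III. Performance Analysis

### A. Wide matrices

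The first theorem is our main result. It allows $n_1$ to be fixed or to grow.

**Theorem 1.** Let $\mathcal A$ be Gaussian, and suppose that
$$n_2/n_1\to\infty,\qquad r/n_1\to\rho\in(0,1/2),\qquad m/N\to\mu\in(0,1).$$

(a) If $\mu>4\rho(1-\rho)$, then w.h.p. every reweighted scheme recovers every matrix of rank at most $r$.

(b) If $\mu<4\rho(1-\rho)$, then w.h.p. there are nonzero matrices $X$ and $T$ with
$$\operatorname{rank}X\le r,\qquad\mathcal A(T)=\mathcal A(X),\qquad T^\top X=0,$$
such that every reweighted scheme, given $b=\mathcal A(X)$, has $X_j=T$ for all $j$.

Part (a) is a standard Gaussian width estimate, as in [5], [6], combined with Proposition 2. The contribution is part (b). There, a single matrix defeats all schemes, and every iterate is farther from it than the zero matrix is.

**Corollary 1.** Let $\mathcal A$ be Gaussian, fix $n_1$, and let $n_2\to\infty$ with $m/N\to\mu$. For all but finitely many $\mu\in(0,1)$, w.h.p. every reweighted scheme has $r^*_{\rm alg}=r^*_{\rm nnm}$.

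Indeed, Theorem 1 decides each rank $1\le r<n_1/2$. No method recovers rank $r\ge n_1/2$ uniformly, because every null-space element is then a difference of two matrices of rank at most $r$.

*Remark 1.* By the dimension count of [3], rank minimization succeeds uniformly once $m\ge2r(n_1+n_2-2r)$, and hence for $\mu>2\rho$. Reweighting therefore needs $2(1-\rho)$ times as many measurements. For rank-one matrices with ten rows, the two numbers are asymptotically $3.6n_2$ and $2n_2$.

### B. Square matrices

For square matrices, a different trap gives a bound that is accurate to one unit of rank.

**Theorem 2.** There is an absolute constant $\kappa>0$ with the following property. Let $n_1=n_2=n\to\infty$, and let $\mathcal A$ be Gaussian with $(1-\kappa)n^2\le m<n^2$. Then w.h.p. every scheme with convex weight functions satisfies
$$r^*_{\rm nnm}\le r^*_{\rm alg}\le r^*_{\rm nnm}+1.$$
Moreover, there is a matrix $X$ of rank $r^*_{\rm nnm}+2$ for which all iterates of all these schemes equal one matrix $T\neq0$ with $T^\top X=0$.

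The weights are convex for both penalties proposed in [1], $1-e^{-x}$ and $x/(1+x)$, and for the log-determinant heuristic. The number of iterations is again unrestricted.

### C. General operators

**Theorem 3.** Let $\mathcal A$ be any operator with $\mathcal N\ne\{0\}$ and $r^*_{\rm nnm}\ge1$. If ICRA is run with positive tolerances, or with a fixed bound on the number of programs, then $r^*_{\rm nnm}\le r^*_{\rm alg}\le r^*_{\rm nnm}+1$.

This is a weaker kind of failure. The proof exploits the stopping rule by means of an ill-conditioned matrix, and the relative error is small. In Theorems 1 and 2, the relative error exceeds one and further iterations do not reduce it.

*Remark 2.* By Proposition 3, ICRA with positive tolerances or a fixed budget also fails on a neighborhood of the matrices $X$ in Theorems 1 and 2. With unlimited iterations, we do not claim that the failing set has positive measure. There is no conflict with the experiments in [1], where the matrix is drawn independently of the operator.

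## IV. Proofs

The Gaussian width of a set $\mathcal C$ is $\omega(\mathcal C)=\mathbb E\sup_{H\in\mathcal C}\langle G,H\rangle$, with $G$ standard Gaussian. We use the following standard facts.

- **(F1) Escape theorem [15].** Let $\mathcal C$ be a closed subset of the unit sphere with $\omega(\mathcal C)\le(1-c)\sqrt m$, and let $m\to\infty$. Then w.h.p. a Gaussian null space misses $\mathcal C$.
- **(F2) Sudakov's inequality [16].** $\mathcal C$ has an $\epsilon$-net with at most $\exp(C\omega(\mathcal C)^2/\epsilon^2)$ points.
- **(F3) Concentration [16], [17].** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. For two independent uniform orthonormal frames, each incomplete in a space of dimension at least $d$, the bound is $2e^{-cdt^2}$.
- **(F4) Gaussian singular values [16], [18].** For $p\le n$, a standard Gaussian $p\times n$ matrix has expected norm at most $\sqrt n+\sqrt p$. If $p/n\to0$, its singular values are $(1+o(1))\sqrt n$ w.h.p. If $p=n$, the singular values divided by $\sqrt n$ have limiting density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$.
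- **(F5) Wachter's law [19], [20].** Let $\mathcal P$ be a uniformly random orthogonal projector on $\mathbb R^N$ and $\Pi$ a fixed one. Suppose that their ranks divided by $N$ tend to $\sin^2\phi$ and $\sin^2\psi$, with $\phi,\psi\in(0,\pi/2)$. Then each fixed nondegenerate subinterval of $(\sin^2(\phi-\psi),\sin^2(\phi+\psi))$ w.h.p. contains at least $cN$ eigenvalues of $\Pi\mathcal P\Pi$.

### A. Proof of Theorem 1

We begin with two lemmas. The first is an instance of a general phenomenon for convex bodies [21], and we give a direct proof.

**Lemma 1.** For a Gaussian operator, almost surely (1) has a unique solution for every $b$.

*Proof:* Two distinct solutions share a dual certificate $B\in\mathcal N^\perp$ with $\|B\|=1$. Suppose that the singular value $1$ of $B$ has multiplicity $k$, with singular bases $U,V$. Both solutions have the form $U\Lambda V^\top$ with $\Lambda\succeq0$, and the traces agree. Their normalized difference is therefore $H=U\Lambda V^\top\in\mathcal N$, where $\Lambda$ is symmetric and traceless with $\|\Lambda\|_F=1$.

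For each $k\ge2$, these matrices $B$ form a semialgebraic set of dimension $N-k(k+1)/2$. Given $B$, the matrices $H$ have dimension $k(k+1)/2-2$. Put $q=N-m$. Given $(B,H)$, the $q$-dimensional subspaces with $H\in\mathcal N\subset B^\perp$ have dimension $(q-1)(m-1)$. These dimensions add up to $qm-1$, whereas the Grassmannian has dimension $qm$. ∎

The second lemma produces exactly equal singular values by convex duality.

**Lemma 2.** Let $n_2/n_1\to\infty$ and $n_1=s+k$ with $s,k\ge cn_1$. Let $\mathcal S$ be the space of matrices supported on the first $s$ rows, and let $cN\le D\le\frac12\min(s,k)n_2$. Let $(F_i)_{i\le D}$ and $(Q_i)_{i\le D}$ be independent uniform orthonormal frames in $\mathcal S$ and $\mathcal S^\perp$. Suppose that
$$a_i\in[c,C],\qquad|a_1-a_2|\ge c,\qquad a_1^2+a_2^2=2s/k.$$
Then, for every fixed $\zeta>0$, w.h.p. the span $\mathcal E$ of the matrices $E_i=a_iF_i+Q_i$ contains a matrix $E$ with $\|E\|\le1$ and with fewer than $\zeta n_1$ singular values different from $1$.

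*Proof:* *Step 1: an approximate solution.* Put $a=(a_1^2+a_2^2)^{1/2}$ and
$$F=\frac{a_1F_1+a_2F_2}a,\quad F'=\frac{a_2F_1-a_1F_2}a,\quad Q=\frac{Q_1+Q_2}{\sqrt2},\quad Q'=\frac{Q_1-Q_2}{\sqrt2}.$$
Then
$$E_0:=\sqrt{k/2}\,(E_1+E_2)=\sqrt s\,F+\sqrt k\,Q\in\mathcal E.$$
The pairs $(F,F')$ and $(Q,Q')$ are distributed as Gram–Schmidt orthonormalizations of independent Gaussian matrices. Stack the nonzero rows of $\sqrt sF$, $\sqrt kQ$, $\sqrt sF'$, and $\sqrt kQ'$. By (F4), w.h.p. the resulting $2n_1\times n_2$ matrix has all singular values in $[1-\eta,1+\eta]$, for a deterministic $\eta\to0$. We condition on such a choice of $F_1,F_2,Q_1,Q_2$.

Let $K$ project onto the row space of $E_0$, and let $K^\perp=I-K$. The singular values of $E_0$ lie in $[1-\eta,1+\eta]$, and
$$FK^\perp=QK^\perp=0,\qquad\|F'K^\perp\|_*\ge\tfrac12\sqrt s,\qquad\|Q'K^\perp\|_*\ge\tfrac12\sqrt k.\tag{7}$$

*Step 2: an auxiliary program.* Let $M$ minimize the nuclear norm over $E_0+\mathcal E^\perp$, and put $H=M-E_0$. Then $\|M\|_*\le(1+\eta)n_1$. Moreover,
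$$(1-\eta)^2n_1\le\|E_0\|_F^2=\langle MK,E_0\rangle\le(1+\eta)\|MK\|_*,$$
so $\|MK\|_*\ge(1-3\eta)n_1$.

If $B_1$ and $B_2$ are contractions, so is $B_1K\cos t+B_2K^\perp\sin t$. By duality,
$$\|M\|_*^2\ge\|MK\|_*^2+\|MK^\perp\|_*^2.$$
Since $HK^\perp=MK^\perp$, it follows that $H$ belongs to
$$\mathcal C=\{G:\ \|G\|_*\le3n_1,\ \|GK^\perp\|_*\le3\sqrt\eta\,n_1\}.$$
This set is fixed by the conditioning. Splitting each element along $K$ and $K^\perp$ and using (F4), we get
$$\omega(\mathcal C)\le6n_1\sqrt{n_1}+6\sqrt\eta\,n_1\sqrt{n_2}=o(\sqrt{n_1N}).$$
By (F2), for some $\tau\to0$, the set $\mathcal C$ has a $\tau\sqrt{n_1}$-net with $e^{o(N)}$ points.

*Step 3: $H$ is small.* Let $\widetilde G$ denote the component of $G$ orthogonal to $F,F',Q,Q'$. For fixed $G$, consider
$$\Big(\sum_{i\ge3}\langle E_i,G\rangle^2\Big)^{1/2}.$$
Its second moment is at least $c\|\widetilde G\|_F^2$, because $D\ge cN$. It is a $C\|\widetilde G\|_F$-Lipschitz function of the remaining frame vectors. By (F3), it is at least $c\|\widetilde G\|_F$, except with probability $2e^{-cN}$. W.h.p. this holds at every point of the net.

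Let $G$ be the net point nearest to $H$. The $E_i$ are mutually orthogonal, have bounded norms, and are orthogonal to $H$. The displayed quantity is therefore at most $C\tau\sqrt{n_1}$. Consequently,
$$\|\widetilde H\|_F=o(\sqrt{n_1}),\qquad\|\widetilde H\|_*=o(n_1).$$

Write $H-\widetilde H=\alpha F+\alpha'F'+\beta Q+\beta'Q'$. We have $\|(H-\widetilde H)K^\perp\|_*=o(n_1)$, and $F'$ and $Q'$ occupy disjoint rows. Thus (7) gives $\alpha',\beta'=o(\sqrt{n_1})$. The equations $\langle H,E_i\rangle=0$ for $i=1,2$ now give
$$\frac{a_i^2}{a}\,\alpha+\frac{\beta}{\sqrt2}=o(\sqrt{n_1}),\qquad i=1,2.$$
Since $|a_1^2-a_2^2|\ge c$, also $\alpha,\beta=o(\sqrt{n_1})$. Hence $\|M-E_0\|_F^2=o(n_1)$.

*Step 4: duality.* By the Eckart–Young theorem,
$$(1-\eta)^2(n_1-\operatorname{rank}M)\le\|M-E_0\|_F^2=o(n_1).$$
Optimality of $M$ provides a matrix $E\in\mathcal E\cap\partial\|M\|_*$. Such a matrix has $\|E\|\le1$ and at least $\operatorname{rank}M$ singular values equal to $1$. ∎

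*Proof of Theorem 1:* (a) Suppose that $\|H\|_F=1$ and $g_r(H)\le0$. Let $h$ be the sum of the first $r$ singular values of $H$, and $t$ the sum of the others. Since $h\ge t$ and $r\le n_1/2$,
$$1\ge\frac{h^2}r+\frac{t^2}{n_1-r}\ge\frac{n_1(h+t)^2}{4r(n_1-r)}.$$
The set of such $H$ therefore has width at most
$$(\sqrt{n_1}+\sqrt{n_2})\sqrt{4r(n_1-r)/n_1}=(1+o(1))\sqrt{4\rho(1-\rho)N}.$$
The claim follows from (F1), (6), and Proposition 2.

(b) Fix $\zeta\in(0,\rho)$ such that $\mu<4\rho'(1-\rho')$ for all $\rho'\in[\rho-\zeta,\rho]$. Put $s=r-\lfloor\zeta n_1\rfloor$ and $k=n_1-s$. It suffices to argue along subsequences on which $s/n_1$ converges to some $\rho'$ in that interval.

Let $\mathcal P$ and $\Pi$ project onto $\mathcal N^\perp$ and $\mathcal S$. Write $\mu=\sin^2\phi$ and $\rho'=\sin^2\psi$. The inequality $\mu<4\rho'(1-\rho')$ says that $0<\phi<2\psi$. Hence
$$\sin^2(\phi-\psi)<\rho'.$$
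By (F5), there are two disjoint closed intervals in $(0,\rho')$, each of which w.h.p. contains at least $cN$ eigenvalues of $\Pi\mathcal P\Pi$. Let $D=\lfloor cN\rfloor$ with $c$ small. Choose orthonormal eigenvectors $F_1,\dots,F_D\in\mathcal S$, with $\lambda_1$ in the first interval and $\lambda_2,\dots,\lambda_D$ in the second. Define
$$Q_i=\frac{(I-\Pi)\mathcal PF_i}{\sqrt{\lambda_i(1-\lambda_i)}},\qquad t_i=\sqrt{\frac{\lambda_i}{1-\lambda_i}}.$$
The $Q_i$ are orthonormal in $\mathcal S^\perp$. Rescaling $\mathcal PF_i$ and $(I-\mathcal P)F_i$ gives
$$t_iF_i+Q_i\in\mathcal N^\perp,\qquad F_i/t_i-Q_i\in\mathcal N.\tag{8}$$
The law of $\mathcal N$ is unchanged by independent uniform rotations of $\mathcal S$ and $\mathcal S^\perp$. We may therefore assume that, given the $t_i$, the two frames are independent and uniform.

Define $\theta>0$ by $\theta^2(t_1^2+t_2^2)=2s/k$. Eventually $\lambda_i<s/n_1$, so $t_i^2<s/k$ and $\theta>1$. Lemma 2, with $a_i=\theta t_i$, yields a contraction
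$$E=\sum_i\gamma_i(\theta t_iF_i+Q_i)$$
with at most $\lfloor\zeta n_1\rfloor$ singular values different from $1$. Dividing its first $s$ rows by $\theta$ gives
$$B=\sum_i\gamma_i(t_iF_i+Q_i),\qquad B\in\mathcal N^\perp,\quad\|B\|\le1.$$

Let $U$ consist of the vectors $u\in\mathbb R^{n_1}$ that vanish on the first $s$ coordinates and satisfy $EE^\top u=u$. Then $\dim U\ge k-\lfloor\zeta n_1\rfloor=n_1-r$. Set
$$T=P_UE=P_UB=P_U\sum_i\gamma_iQ_i.$$
Since $TT^\top=P_U$, the nonzero singular values of $T$ all equal $1$. Moreover,
$$\langle B,T\rangle=\dim U=\|T\|_*,$$
so $B$ certifies that $T$ minimizes the nuclear norm over $T+\mathcal N$. By Lemma 1 and Proposition 1, $T$ is a trap for all weight functions.

Finally, put
$$X=T+\sum_i\gamma_i(F_i/t_i-Q_i).$$
By (8), $\mathcal A(X)=\mathcal A(T)$. Since $P_UF_i=0$, we have $P_UX=T-T=0$. Hence $\operatorname{rank}X\le r$ and $T^\top X=0$. Also $X\ne0$, because $\langle B,X\rangle=\langle B,T\rangle>0$. ∎

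### B. Proof of Theorem 2

Put $q=n^2-m$ and $r=r^*_{\rm nnm}+2$. Represent $\mathcal N$ as the range of
$$\Gamma(x)=n^{-1/2}\sum_{i\le q}x_iG_i,$$
where the $G_i$ are independent standard Gaussian matrices. For a unit vector $x$, write $W=\Gamma(x)=\sum_i\sigma_iu_iv_i^\top$ and $S_j=\sum_{i\le j}u_iv_i^\top$. For any $H$, let $H_h=(u_i^\top Hv_l)_{i,l\le r}$.

**Lemma 3.** There is an absolute constant $c_1>0$ such that, for every $\epsilon>0$, the following holds w.h.p. if $\kappa$ is small enough. For all unit vectors $x,y$:

(i) $0<\sigma_{r+1}\le3/2$ and $\sum_{i>r}\sigma_i\ge0.4n$;

(ii) $\|\Gamma(y)_h\|_*\ge c_1n$;

(iii) $|\langle S_j,\Gamma(y)\rangle|\le\epsilon n$ whenever $y\perp x$ and $j\ge r$.

*Proof:* Fix a small $\xi>0$, and then a small $\eta\le\xi^{3/2}$. Let $\bar\sigma$ be the vector of $n$ quantiles of the density in (F4), in descending order. Let $\chi$ be the continuous ramp that equals $0$ up to $3/2$ and $1$ from $7/4$ on. For $0\le l\le2/\xi$, let $\varphi_l$ be the ramp that equals $0$ up to $l\xi$ and $1$ from $(l+1)\xi$ on. Consider the following functions of $(W,H)$:
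$$\sqrt n\,\|\sigma(W)-\bar\sigma\|_2,\qquad\big\|\chi(|W^\top|)H\chi(|W|)\big\|_*,\qquad\sum_i\varphi_l(\sigma_i)u_i^\top Hv_i.\tag{9}$$

A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in the Frobenius norm, with the same constant. Apply this to the symmetric dilation of $W$, extending $\chi$ evenly and $\varphi_l$ oddly. It follows that the functions (9) are $C\sqrt n/\xi$-Lipschitz on the set $\|W\|_F,\|H\|_F\le2\sqrt n$. Extend them by projecting their arguments onto this set. This changes their means below by $o(1)$.

W.h.p. $\|\Gamma(x)\|_F\le2\sqrt n$ for all unit $x$. For fixed $x,y$, (F3) shows that each function at $(\Gamma(x),\Gamma(y))$ is within $\eta n/2$ of its mean, except with probability $2\exp(-c\eta^2\xi^2n^2)$. A net of pairs $(x,y)$ with mesh $c\eta\xi$ has at most $(C/\eta\xi)^{2\kappa n^2}$ points. For small $\kappa$, w.h.p. all the functions are therefore within $\eta n$ of their means, for all unit $x,y$.

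The first mean is $o(n)$, so
$$\|\sigma(W)-\bar\sigma\|_2\le2\eta\sqrt n.\tag{10}$$
The limiting density has first moment $8/(3\pi)$. Half of this moment lies above $t_*=(4-4^{2/3})^{1/2}\approx1.22$. By (6) and (10), as $\eta\to0$, the ratio $r/n$ approaches the mass above $t_*$. Likewise, uniformly in $x$, $\sigma_{r+1}$ approaches $t_*$ and $n^{-1}\sum_{i>r}\sigma_i$ approaches $4/(3\pi)>0.4$. This proves (i).

For (ii), write $\Gamma(y)=\alpha W+\beta G/\sqrt n$, where $\alpha^2+\beta^2=1$ and $G$ is standard Gaussian and independent of $W$. W.h.p. $W$ has $\ell\ge cn$ singular values above $7/4$. Compress to the corresponding directions. By convexity and the symmetry of $G$, the conditional mean of the second function is at least
$$\max\big(|\alpha|\ell,\ c|\beta|\ell^{3/2}/\sqrt n\big)\ge cn.$$
By (i), $\chi(\sigma_i)=0$ for $i>r$. The second function is thus at most $\|\Gamma(y)_h\|_*$, which proves (ii).

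For (iii), the last functions in (9) have mean zero when $y\perp x$. Choose $l$ with $\sigma_j\in[l\xi,(l+1)\xi]$. By (10), this interval contains at most $C\xi n$ singular values. Hence
$$\Big\|S_j-\sum_i\varphi_l(\sigma_i)u_iv_i^\top\Big\|_F\le C\sqrt{\xi n}.$$
It follows that $|\langle S_j,\Gamma(y)\rangle|\le C\sqrt\xi\,n$, which is at most $\epsilon n$ for small $\xi$. ∎

*Proof of Theorem 2:* Choose a unit vector $x$ maximizing $\sum_{i\le r}\sigma_i/\|W\|_*$, and call the maximum $\vartheta$. Condition (6) fails at rank $r-1$, so $\vartheta>1/2$. As in the usual proof that (6) is necessary, split $W=T-X$, where
$$X=-\sum_{i\le r}\sigma_iu_iv_i^\top,\qquad T=\sum_{i\in J}\sigma_iu_iv_i^\top,\qquad J=\{i>r:\sigma_i>0\}.$$
It suffices to show that $T$ is a trap for all convex weight functions.

By the choice of $W$, the functional $\langle S_r,\cdot\rangle/\vartheta$ has norm one on $(\mathcal N,\|\cdot\|_*)$ and attains its norm at $W$. Its Hahn–Banach extension is a subgradient of the nuclear norm at $W$. It thus has the form $S_r+S_J+B_0$, where $S_J=\sum_{i\in J}u_iv_i^\top$ and $B_0$ is a contraction supported on the left and right null spaces of $W$. With $\gamma=1/\vartheta-1\in[0,1)$, we obtain
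$$\langle S_J+B_0,H\rangle=\gamma\langle S_r,H\rangle\ge-\gamma\|H_h\|_*\qquad(H\in\mathcal N).\tag{11}$$

Let $w$ be a convex weight function. It is bounded and therefore nonincreasing. Put
$$\bar w=\frac{\sum_Jw(\sigma_i)\sigma_i}{\sum_J\sigma_i},\qquad\nu=1-w(\sigma_{r+1}),\qquad\Delta=\sum_{i\in J}(w(\sigma_i)-\bar w)u_iv_i^\top.$$
Convexity gives $1-w(\sigma_i)\ge\nu\sigma_i/\sigma_{r+1}$ for $i\in J$. By the Cauchy–Schwarz inequality and Lemma 3(i),
$$1-\bar w\ge\frac{\nu\sum_J\sigma_i}{n\,\sigma_{r+1}}\ge\frac\nu4.$$

The coefficients of $\Delta$ are monotone and at most $\nu$ in absolute value. Summation by parts and Lemma 3(iii) give $|\langle\Delta,\Gamma(y)\rangle|\le C\nu\epsilon n\|y\|_2$ for $y\perp x$. Since $\langle\Delta,W\rangle=0$, this holds for every $y$. Choose $\epsilon$ to be a small absolute constant. Lemma 3(ii) then gives
$$|\langle\Delta,H\rangle|\le(1-\bar w)\|H_h\|_*\qquad(H\in\mathcal N).\tag{12}$$

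Passing to the two diagonal blocks of $H_\perp$ shows that $\|H_\perp\|_*\ge\|H_h\|_*+\bar w\langle B_0,H\rangle$. Combining this with (5), (11), and (12), we find
$$\Psi_w(T+H)-\Psi_w(T)\ge\langle\Delta,H\rangle+\bar w\langle S_J+B_0,H\rangle+\|H_h\|_*\ge\bar w(1-\gamma)\|H_h\|_*.$$
By Lemma 3(ii), the right side is positive for every nonzero $H\in\mathcal N$. The choice $w\equiv1$ covers the nuclear norm itself. Thus $T$ is a trap and $X$ is not recovered. Proposition 2 gives the lower bound on $r^*_{\rm alg}$. ∎

### C. Proof of Theorem 3

The lower bound is Proposition 2. Put $r=r^*_{\rm nnm}+1$. By (6), there is a nonzero $W=\sum_i\sigma_iu_iv_i^\top\in\mathcal N$ with $g_r(W)\le0$. If $\sigma_{r+1}=0$, then $W$ has rank at most $r$ and cannot be distinguished from $0$, so we are done.

Otherwise, put $u=u_{r+1}$, $v=v_{r+1}$, $W_r=\sum_{i\le r}\sigma_iu_iv_i^\top$, and
$$X^\tau=-uv^\top-\tau W_r.$$
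Since $r^*_{\rm nnm}\ge1$, the matrix $-uv^\top$ is a trap. Run ICRA on $\mathcal A(X^\tau)$ and let $\tau\downarrow0$. Under either stopping rule, Proposition 3 shows that the number of programs stays bounded. Along a subsequence, the weights $L,R$ of the last program converge to $w(uu^\top)$ and $w(vv^\top)$, for some weight function $w$.

Write $L^{1/2}uv^\top R^{1/2}=a\,\hat u\hat v^\top$, with $a>0$ and unit vectors $\hat u\to u$ and $\hat v\to v$. Also $L^{1/2}W_rR^{1/2}\to W_r$. Pairing with the contraction
$$-\hat u\hat v^\top-(I-\hat u\hat u^\top)\Big(\sum_{i\le r}u_iv_i^\top\Big)(I-\hat v\hat v^\top)$$
gives
$$\|L^{1/2}X^\tau R^{1/2}\|_*\ge a+\tau\sum_{i\le r}\sigma_i-o(\tau).$$
On the other hand, $L,R\preceq I$, so for $\tau\sigma_{r+1}\le1$,
$$\|L^{1/2}(X^\tau+\tau W)R^{1/2}\|_*\le a+\tau\sum_{i>r+1}\sigma_i.$$
Since $g_r(W)\le0$ and $\sigma_{r+1}>0$, the second cost is smaller for small $\tau$. Thus $X^\tau$, which has rank $r+1$, is not the output of the last program. ∎

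## V. Conclusion

We examined whether reweighting can move the uniform guarantee of NNM toward that of rank minimization. For wide matrices and Gaussian measurements it cannot: every scheme in the class has the threshold $4\rho(1-\rho)$. The obstruction is a wrong NNM solution with equal nonzero singular values. For densely sampled square matrices with Gaussian measurements and convex weights, the gain is at most one unit of rank. We have not settled unlimited reweighting for square matrices at lower sampling ratios, and the results do not cover algorithms that start elsewhere than at the NNM solution.

## References

[1] M. Malek-Mohammadi, M. Babaie-Zadeh, and M. Skoglund, "Iterative concave rank approximation for recovering low-rank matrices," arXiv:1504.01158.

[2] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, 2010.

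[3] Y. C. Eldar, D. Needell, and Y. Plan, "Unicity conditions for low-rank matrix recovery," arXiv:1103.5479.

[4] B. Recht, W. Xu, and B. Hassibi, "Null space conditions and thresholds for rank minimization," *Math. Program.*, 2011.

[5] S. Oymak and B. Hassibi, "New null space results and recovery thresholds for matrix rank minimization," arXiv:1011.6326.

[6] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, "Stable low-rank matrix recovery via null space properties," arXiv:1507.07184.

[7] M. Fazel, H. Hindi, and S. Boyd, "Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices," *Proc. Amer. Control Conf.*, 2003.

[8] K. Mohan and M. Fazel, "Reweighted nuclear norm minimization with application to system identification," *Proc. Amer. Control Conf.*, 2010.

[9] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Trans. Signal Process.*, 2014.

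[10] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," *IEEE Trans. Inf. Theory*, 2015.

[11] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, 2009.

[12] B. Xin and D. Wipf, "Exploring algorithmic limits of matrix rank minimization under affine constraints," arXiv:1406.2504.

[13] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

[14] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018.

[15] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

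[16] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[17] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[18] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[19] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, 1980.

[20] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probab. Theory Relat. Fields*, 2005.

[21] G. Ewald, D. G. Larman, and C. A. Rogers, "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, 1970.
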